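# Hindsight threshold selection in the comparison of tail expectile forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters of an extreme expectile can be compared after each has been given the number $k$ of top order statistics that minimizes its own realized loss. We find the limit law of this comparison for rolling-window Weissman, Moment and Generalized Pareto maximum likelihood (GPML) forecasters. The data are independent and heavy-tailed with tail index $\gamma<1/2$, and the tail probability has order $1/n$ for windows of size $n$. The number $k$ runs over a polynomial range of intermediate values where bias is negligible, so the Weissman forecaster is asymptotically the most accurate at every $k$. Yet in short backtests, including all those of length proportional to $n$, GPML beats it with asymptotic probability at least $1-3\gamma/(2+2\gamma)>1/2$. In backtests of intermediate length both forecasters beat the true expectile, by normalized margins with the same $\chi^2_2$ limit. We also give a necessary and sufficient condition on the backtest length for these two forecasters to be ranked consistently.

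**Keywords:** Backtesting, Expectile, Generalized Pareto model, Heavy tails, Threshold selection

**Mathematics Subject Classification:** 62G32, 62G20, 60F17, 91G70

## 1 Introduction

A risk measure is elicitable if it minimizes the expectation of a scoring function. Competing forecasts of such a measure can be ranked by their average realized score (Gneiting, 2011). The expectiles of Newey and Powell (1987) are, at levels of at least $1/2$, the only law-invariant coherent risk measures with this property (Ziegel, 2016).

At extreme levels an expectile has to be extrapolated from the $k$ largest observations. Daouia et al. (2018) use Weissman's multiplicative method. Abbas et al. (2025) introduce Generalized Pareto (GP) extrapolation, which also accounts for location, and compare the two approaches on four financial series. In that comparison each forecaster receives the value of $k$ that minimizes its realized loss over the evaluation period. The rule treats all competitors alike and is presented as fair. A GP forecaster comes first on all four series.

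Elicitability, however, concerns forecasts issued before the outcome is known, and a forecast whose threshold depends on the outcomes is not of this kind. We therefore ask what a comparison tuned in hindsight measures.

We answer in a setting where the correct ranking is known. There are $T$ rolling windows of $n$ independent observations with tail index $\gamma\in(0,1/2)$. The tail probability has order $1/n$, and $T$ is at least of order $n$ and at most polynomial in $n$. The number $k$ ranges between $k_-\approx n^a$ and $k_+\approx n^b$, with $b$ small enough for bias to be negligible. At every such $k$, the standard errors of the quantile-based Weissman, Moment and GPML forecasters are asymptotically in the proportions $\gamma:\sqrt{1+\gamma^2}:1+\gamma$. Three regimes appear.

- If $T\ll nk_-/\log^2n$, tuning rewards noise. The limiting mean gains from tuning are ordered like the standard errors, and GPML beats Weissman more often than not.
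- If $nk_-/\log^2n\ll T\ll nk_+/\log^2n$, tuning cancels the difference in accuracy between Weissman and GPML. Their normalized gains over the true expectile both converge to $\chi^2_2$.
- If $T\gg nk_+/\log^2n$, the ranking is correct with probability tending to one.

Section 2 describes the setting and earlier work. Section 3 states the results and extends the first regime, for $T=O(n)$, to all eight GP forecasters of Abbas et al. (2025). Section 4 discusses their scope. The proofs are in the Appendix.

## 2 An overview of the problem

### 2.1 Statistical model

Let $X_1,X_2,\ldots$ be independent copies of a loss $X$ with distribution function $F$. Write $\overline F=1-F$ and $U(t)=F^{\leftarrow}(1-1/t)$. The target is the expectile $\xi=\xi_{1-p}$, where $p=p_n\to0$. It minimizes $x\mapsto\mathbb E L(x,X)$ for the score
$$L(x,y)=p(y-x)^2+(1-2p)(y-x)_+^2 .$$
Forecast case $t\in\{1,\ldots,T\}$ uses the observations with indices in $W_t=\{t,\ldots,t+n-1\}$ and is scored against $Y_t=X_{t+n}$. We impose two conditions.

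$\mathcal H(\gamma,\beta)$ One has $\mathbb EX^2<\infty$, and there are $C_0>0$ and $0<\beta\leqslant\gamma<1/2$ such that
$$U(t)=C_0t^\gamma\big(1+\mathrm O(t^{-\beta})\big)\quad\text{as }t\to\infty. \tag{2.1}$$

$\mathcal B(a,b)$ One has $np\to c\in(0,\infty)$, $T/n\to\theta\in(0,\infty]$ and $\log T=\mathrm O(\log n)$. The candidate values of $k$ form the set $K_n=\{k_-,\ldots,k_+\}$, where
$$k_-=\lceil n^a\rceil,\qquad k_+=\lfloor n^b\rfloor,\qquad 0<a<b<\frac{2\beta}{1+2\beta}.$$

The distributional assumptions of Theorem 1 in Abbas et al. (2025) imply $\mathcal H(\gamma,\beta)$ for some $\beta$. The bound on $b$ makes bias negligible on all of $K_n$.

### 2.2 Extrapolated forecasters

Let $X_{1,n}\leqslant\cdots\leqslant X_{n,n}$ be the order statistics of a window. Put $z_i=\log(X_{n-i+1,n}/X_{n-k,n})$ for $i\leqslant k$, and let a bar denote an average over $i\leqslant k$. We use three methods of estimation, indexed by $j\in\{\mathrm H,\mathrm{Mom},\mathrm{ML}\}$.

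- The Hill estimator is $\widehat\gamma_{\rm H}=\overline z$.
- The Moment estimators are $\widehat\gamma_{\rm Mom}=\overline z+\widehat\gamma_-$ and $\widehat\sigma_{\rm Mom}=X_{n-k,n}\,\overline z\,(1-\widehat\gamma_-)$, where $\widehat\gamma_-=1-\frac12\big(1-\overline z^{\,2}/\overline{z^2}\big)^{-1}$.
- The GPML estimators $(\widehat\gamma_{\rm ML},\widehat\sigma_{\rm ML})$ maximize the GP likelihood of the $k$ excesses over $X_{n-k,n}$, among positive scales and shapes in $(0,1]$.

Set $m(\gamma)=(\gamma^{-1}-1)^{-\gamma}$, $d_k=k/(np)$ and $\ell_k=\log d_k$. The quantile-based Weissman and GP forecasts computed from window $t$ are
$$\widehat\xi_{\mathrm H,t}(k)=m(\widehat\gamma_{\rm H})X_{n-k,n}d_k^{\widehat\gamma_{\rm H}},\qquad
\widehat\xi_{j,t}(k)=m(\widehat\gamma_j)\Big(X_{n-k,n}+\widehat\sigma_j\frac{d_k^{\widehat\gamma_j}-1}{\widehat\gamma_j}\Big),\quad j\neq\mathrm H. \tag{2.2}$$
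A forecast is set to zero when its formula is undefined.

For $k\in K_n$, the relative error $\varepsilon_{j,t}(k)=\widehat\xi_{j,t}(k)/\xi-1$ is asymptotically centered Gaussian with variance $s_j^2\ell_k^2/k$, where
$$s_{\rm H}=\gamma\ <\ s_{\rm Mom}=\sqrt{1+\gamma^2}\ <\ s_{\rm ML}=1+\gamma .$$
See Daouia et al. (2018), Abbas et al. (2025), or Lemma 1 below.

### 2.3 Comparison by realized loss

The realized losses of forecaster $j$ and of the true expectile are
$$\mathcal L_j(k)=\frac1T\sum_{t=1}^TL(\widehat\xi_{j,t}(k),Y_t)\quad\text{and}\quad\mathcal L_0=\frac1T\sum_{t=1}^TL(\xi,Y_t).$$
Hindsight tuning ranks the forecasters by $\mathcal L_j^\star=\min_{k\in K_n}\mathcal L_j(k)$. We write $\widehat k_j$ for a minimizer.

It is well known that selection on evaluation data is optimistic and can distort a comparison (White, 2000; Cawley and Talbot, 2010). Rossi and Inoue (2012) treat searches over the window size. For extremes, Belzile and Davison (2026) use an oracle threshold as a simulation benchmark, and Coelho (2026) identifies the number of exceedances as the effective sample size in comparing tail forecasts. We are not aware of a limit theory for $\mathcal L_j^\star$.

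Our analysis draws on three earlier ideas. Clark and West (2006) split a rolling-window loss difference into a martingale and a quadratic penalty. The Brownian structure of tail index estimates across thresholds appears in Drees et al. (2000) for the Hill estimator and in Wadsworth (2016) for maximum likelihood. Woodroofe (1982) describes overfitting in order selection through the maximum of a random walk with drift.

## 3 Asymptotic theory of the tuned comparison

Put $N=Tp$ and define the normalized gains over the true expectile,
$$G_j(k)=\frac{1-2\gamma}{2\gamma^2}\,\frac{T}{\xi^2}\big(\mathcal L_0-\mathcal L_j(k)\big),\qquad G_j^\star=\max_{k\in K_n}G_j(k).$$
The forecaster with the largest $G_j^\star$ wins. The resolving power of the backtest at $k$ is measured by
$$\lambda_n(k)=\frac{1-2\gamma}{2\gamma^3}\,\frac{N\ell_k^2}{k}\asymp\frac{T\log^2n}{nk},$$
which decreases on $K_n$ for large $n$.

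The limits involve the influence functions
$$g_{\rm H}(x)=\gamma(x-1),\qquad g_{\rm Mom}(x)=\gamma(x-1)+\tfrac12(x^2-4x+2),$$
$$g_{\rm ML}(x)=\frac{(1+\gamma)^2}{\gamma^2}\Big\{\gamma(x-1)+(1+2\gamma)\Big(e^{-\gamma x}-\frac1{1+\gamma}\Big)\Big\}.$$
With $B$ a standard Brownian motion, set $\Gamma_j(0)=0$ and
$$\Gamma_j(v)=v\int_0^{1/v}g_j(-\log(vx))\,\mathrm dB(x),\qquad v>0.$$
These Gaussian processes are jointly self-similar with index $1/2$. If $E$ is a standard exponential variable, $v\leqslant w$ and $r=\log(w/v)$, then
$$\operatorname{Cov}(\Gamma_i(v),\Gamma_j(w))=v\,c_{i,j}(r),\qquad c_{i,j}(r)=\mathbb E[g_i(E+r)g_j(E)]. \tag{3.1}$$
Direct integration gives $\mathbb Eg_j(E)=0$, $\mathbb E[Eg_j(E)]=\gamma$ and $\mathbb E[e^{-\gamma E}g_{\rm ML}(E)]=0$, and then
$$\begin{aligned}
c_{\mathrm H,j}(r)&=\gamma^2\ \text{ for all }j,& c_{\rm ML,ML}(r)&=(1+\gamma)^2,\\
c_{\rm Mom,Mom}(r)&=1+\gamma^2+\gamma r,& c_{\rm ML,H}(r)&=(1+\gamma)^2-(1+2\gamma)e^{-\gamma r}.
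\end{aligned}\tag{3.2}$$
In particular, $\Gamma_{\rm H}/s_{\rm H}$ and $\Gamma_{\rm ML}/s_{\rm ML}$ are dependent standard Brownian motions. Below, $\mathcal N$ is a standard normal variable with distribution function $\Phi$.

### 3.1 Thresholds fixed in advance

Without tuning, the comparison may be uninformative, but asymptotically it never favors a GP forecaster over the more accurate Weissman forecaster.

**Theorem 1.** *Assume $\mathcal H(\gamma,\beta)$ and $\mathcal B(a,b)$. Let $k_n\in K_n$ be nonrandom with $\lambda_n(k_n)\to\lambda\in[0,\infty]$. Then, for $j\in\{\mathrm{Mom},\mathrm{ML}\}$,*
$$\mathbb P\big(\mathcal L_{\rm H}(k_n)<\mathcal L_j(k_n)\big)\to\Phi\Big(\tfrac12\sqrt{\lambda(s_j^2-\gamma^2)}\Big)\geqslant\frac12 .$$

### 3.2 Short backtests

Tuning reverses this inequality for GPML.

**Theorem 2.** *Assume $\mathcal H(\gamma,\beta)$, $\mathcal B(a,b)$ and $\lambda_n(k_-)\to0$. There are random variables $\omega_n$, common to the three forecasters and bounded away from $0$ and $\infty$ in probability, such that, jointly in $j$,*
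$$\frac{G_j^\star}{2\omega_n\sqrt{\lambda_n(k_-)}}\xrightarrow{\rm d}M_j:=\max_{0\leqslant v\leqslant1}\Gamma_j(v).$$
*Moreover:*

1. *Each $M_j$ is almost surely positive, so $\mathbb P(\mathcal L_j^\star<\mathcal L_0)\to1$.*
2. *$M_{\rm H}\overset{\rm d}=\gamma|\mathcal N|$, $M_{\rm ML}\overset{\rm d}=(1+\gamma)|\mathcal N|$, and $\mathbb EM_{\rm H}<\mathbb EM_{\rm Mom}<\mathbb EM_{\rm ML}$.*
3. *One has*
$$\limsup_{n\to\infty}\mathbb P\big(\mathcal L^\star_{\rm H}\leqslant\mathcal L^\star_{\rm ML}\big)\leqslant\frac{3\gamma}{2(1+\gamma)}<\frac12 .$$
4. *For $j\in\{\mathrm H,\mathrm{ML}\}$, the ratio $k_-/\widehat k_j$ converges in distribution to the arcsine law on $[0,1]$.*

In this regime the score is too noisy to register the quadratic cost of a forecast error. It registers only whether the error points in the direction favored by the outcomes. A forecaster that varies more with $k$ offers larger errors in that direction to choose from.

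### 3.3 Longer backtests

**Theorem 3.** *Assume $\mathcal H(\gamma,\beta)$ and $\mathcal B(a,b)$.*

1. *If $\lambda_n(k_+)\to\lambda_0\in[0,\infty)$ and $\lambda_n(k_-)\to\lambda_1\in(0,\infty]$, then, jointly in $j$,*
$$G_j^\star\xrightarrow{\rm d}\sup_{\lambda_0<v<\lambda_1}\{2\Gamma_j(v)-s_j^2v\},$$
*and $\liminf_n\mathbb P(\mathcal L^\star_{\rm ML}<\mathcal L^\star_{\rm H})>0$.*
2. *If in addition $\lambda_0=0$ and $\lambda_1=\infty$, then for both $j=\mathrm H$ and $j=\mathrm{ML}$,*
$$G_j^\star\xrightarrow{\rm d}\chi_2^2\quad\text{and}\quad s_j^2\lambda_n(\widehat k_j)\xrightarrow{\rm d}\underset{x\geqslant0}{\arg\max}\,\{2B(x)-x\}.$$
*The limit of $G^\star_{\rm Mom}$ is almost surely positive and stochastically no larger than $\chi^2_2$.*
3. *If $\lambda_n(k_+)\to\infty$, then $G_j^\star/\lambda_n(k_+)\xrightarrow{\mathbb P}-s_j^2$. Hence $\mathbb P(\mathcal L^\star_{\rm H}<\mathcal L^\star_{\rm Mom}<\mathcal L^\star_{\rm ML})\to1$.*

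The second convergence in part 2 explains the first. The quantity $s_j^2\lambda_n(k)$ is proportional to the asymptotic variance of the forecast, and at the selected threshold its limit law is the same for both methods. Tuning thus offsets the Weissman forecaster's advantage by tending to give it fewer order statistics.

**Corollary 1.** *Under $\mathcal H(\gamma,\beta)$ and $\mathcal B(a,b)$, one has $\mathbb P(\mathcal L^\star_{\rm H}<\mathcal L^\star_{\rm ML})\to1$ if and only if $T\log^2n/(nk_+)\to\infty$.*

### 3.4 Asymmetric least squares forecasters

Let $\widetilde\xi_k$ be the sample expectile of the window at level $1-k/n$, and let $k'$ be the number of observations exceeding it. The direct Weissman forecast is $\widetilde\xi_kd_k^{\widehat\gamma_{\rm H}}$. For $j\in\{\mathrm{Mom},\mathrm{ML}\}$, the direct GP forecasts of Abbas et al. (2025) are
$$\widetilde\xi_k+\breve\sigma\,\frac{d_k^{\widehat\gamma_j}-1}{\widehat\gamma_j},\qquad
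\breve\sigma\in\Big\{\widehat\sigma_j(k'),\ \ \widehat\sigma_j(k)(k/k')^{\widehat\gamma_j},\ \ \widehat\sigma_j(k)\,m(\widehat\gamma_j)\Big\}. \tag{3.3}$$
The argument of $\widehat\sigma_j$ is the number of order statistics used.

**Corollary 2.** *Assume $\mathcal H(\gamma,\beta)$, $\mathcal B(a,b)$ and $T=\mathrm O(n)$. All conclusions of Theorem 2 remain valid if any of the forecasters in (2.2) is replaced by a direct forecaster with the same shape estimator.*

## 4 Concluding remarks

Applying the same hindsight rule to all competitors does not make a comparison neutral. When the evaluation period is proportional to the estimation window, GPML is more likely than not to beat Weissman even where it is less accurate at every candidate threshold. Fixing a common $k$ in advance removes this effect.

That remedy does not create power. Take $n=1{,}500$, $T=500$, $p=1/n$ and $\gamma=1/3$, which is close to the design of Abbas et al. (2025). Then $\lambda_n(20)\approx0.67$ and $\lambda_n(200)\approx0.21$. At $k=200$, the formula in Theorem 1 reaches 95% for Weissman against GPML only when $T$ is about 15,000. These figures are indicative, since the approximations neglect terms of relative order $1/\log k$.

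Our results do not show that GP forecasters are inferior on financial data, and they do not affect simulation comparisons made against the true expectile. They do not cover bounded $k$, thresholds at which bias matters, bias-corrected estimators, or ARMA-GARCH filtering. The biased range is the most interesting of these cases, because it is where the GP location parameter can bring a real gain in accuracy.

## A Appendix: Proofs

Conditions $\mathcal H(\gamma,\beta)$ and $\mathcal B(a,b)$ are in force throughout, and $C$, $C_q$ denote constants that may change from line to line. We use four standard tools.

- **Rosenthal's inequality.** For independent centered $\zeta_i$ and $q\geqslant2$, one has $\mathbb E|\sum\zeta_i|^q\leqslant C_q\{(\sum\mathbb E\zeta_i^2)^{q/2}+\sum\mathbb E|\zeta_i|^q\}$.
- **A martingale inequality** (Pinelis, 1994). For vector-valued martingale differences $\zeta_t$ and the $\ell^q$ norm with $q\geqslant2$, one has $\mathbb E\|\sum\zeta_t\|_q^2\leqslant(q-1)\sum\mathbb E\|\zeta_t\|_q^2$.
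- **A maximal inequality** (Móricz, 1976). If $\mathbb E(\zeta_k-\zeta_l)^4\leqslant A(k-l)^2$ for all integers $k,l$ in an interval of length $x$, then $\mathbb E\max_{k,l}(\zeta_k-\zeta_l)^4\leqslant CAx^2$.
- **Gaussian comparison** (Ledoux and Talagrand, 1991, Section 3.3). For centered Gaussian vectors, raising covariances while fixing variances does not decrease $\mathbb P(\zeta_i\leqslant x_i\text{ for all }i)$ (Slepian). Raising all increment variances does not decrease $\mathbb E\max_i\zeta_i$ (Sudakov–Fernique). Both statements extend to continuous processes by approximation.

### A.1 Uniform linearization of the forecasts

Inverting (2.1) gives $\overline F(x)=(x/C_0)^{-1/\gamma}(1+\mathrm O(x^{-\beta/\gamma}))$, and hence
$$\mathbb E(X-x)_+=\frac{\gamma x}{1-\gamma}(x/C_0)^{-1/\gamma}\big(1+\mathrm O(x^{-\beta/\gamma})\big). \tag{A.1}$$
The expectile solves $p(\xi-\mathbb EX)=(1-2p)\mathbb E(X-\xi)_+$. Since $\beta\leqslant\gamma$,
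$$\xi=m(\gamma)C_0p^{-\gamma}\big(1+\mathrm O(n^{-\beta})\big),\qquad\overline F(\xi)\sim(\gamma^{-1}-1)p. \tag{A.2}$$

Say that an event is *overwhelming* if its complement has probability $\mathrm O(n^{-q})$ for every $q$, uniformly in $t\leqslant T$ and $k_-\leqslant k\leqslant k_+/\gamma$. There are polynomially many pairs $(t,k)$, so such events hold simultaneously with probability tending to one.

Write $Z\prec z$ if $\{|Z|\leqslant n^\epsilon z\}$ is overwhelming for every $\epsilon>0$. This holds whenever all moments of $Z/z$ are uniformly bounded. Write $Z\simeq Z'$ if $Z-Z'\prec n^{-\eta}k^{-1/2}$ for some $\eta>0$. By $\mathcal B(a,b)$, we have $k^{-3/4}\simeq0$ and $(k/n)^\beta\simeq0$.

Represent the data as $X_i=U(n/R_i)$, with $R_i$ independent and uniform on $(0,n)$. Let $\mathcal V$ be the linear span of $1,x,x^2,e^{-\gamma x}$. For $f\in\mathcal V$, put $Pf=\mathbb Ef(E)$ and
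$$\phi_x^f(r)=f(\log(x/r))\,\mathbb 1\{r\leqslant x\},\qquad D_t^f(x)=\sum_{i\in W_t}\phi^f_x(R_i)-xPf,\qquad A_{t,k}f=\frac{D_t^f(k)}k .$$
The variable $D_t^f(x)$ is centered. For $q\geqslant1$ and $x\leqslant y\leqslant\min(2x,n)$,
$$n\,\mathbb E|\phi_x^f(R_1)|^q\leqslant C_qx,\qquad n\,\mathbb E|\phi_y^f(R_1)-\phi_x^f(R_1)|^q\leqslant C_q(y-x). \tag{A.3}$$
For the second bound, the difference is bounded on $(x,y]$ and is at most $C(1+\log(x/r))(y-x)/x$ at $r\leqslant x$. By Rosenthal's inequality, all moments of $\sqrt k\,A_{t,k}f$ are uniformly bounded.

**Lemma 1.** *For each $j$ there is $h_j\in\mathcal V$ such that $\varepsilon_{j,t}(k)\simeq A_{t,k}(\ell_kg_j+h_j)$.*

*Proof.* We drop $t$ and write $A=A_{t,k}$. Let $R_{(1)}<R_{(2)}<\cdots$ be the ordered values of $R_i$ in the window.

*Step 1: the random threshold.* Binomial tail bounds give $R_{(k+1)}-k\prec\sqrt k$. By (A.3) and Rosenthal's inequality, simultaneously for all integers $x\in[k/2,2k]$,
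$$D^f(x)-D^f(k)\prec(1+|x-k|)^{1/2}.$$
The oscillation of $D^f$ on $[x,x+1]$ is at most
$$C\Big(1+\#\{i:x<R_i\leqslant x+1\}+\frac1x\sum_{R_i\leqslant x}\big(1+\log(x/R_i)\big)\Big)\prec1 .$$
Thus $D^f(R_{(k+1)})-D^f(k)\prec k^{1/4}$. Put $E_i=\log(R_{(k+1)}/R_{(i)})$ for $i\leqslant k$. Applying the last bound to the constant function $1$ and to $f-Pf$ gives
$$\log(k/R_{(k+1)})\simeq A1,\qquad\frac1k\sum_{i=1}^kf(E_i)-Pf\simeq A(f-Pf). \tag{A.4}$$

*Step 2: Hill and Moment estimators.* On the overwhelming event $R_{(k+1)}\leqslant2k$, condition (2.1) gives $z_i=\gamma E_i+\mathrm O((k/n)^\beta)$ uniformly in $i$. So (A.4) linearizes $\overline z$, $\overline{z^2}$ and $\overline{e^{-z}}$, and also gives
$$\log\frac{X_{n-k,n}}{C_0(n/k)^\gamma}\simeq\gamma A1. \tag{A.5}$$
Let $\widehat\vartheta_j=\widehat\gamma_jX_{n-k,n}/\widehat\sigma_j$ for $j\ne\mathrm H$, and $\widehat\vartheta_{\rm H}=1$. For $j\in\{\mathrm H,\mathrm{Mom}\}$, the pair $(\widehat\gamma_j,\widehat\vartheta_j)$ is a smooth function of $(\overline z,\overline{z^2})$ near $(\gamma,2\gamma^2)$. A Taylor expansion, with remainder $\prec1/k$, yields
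$$\widehat\gamma_j-\gamma\simeq Ag_j,\qquad\widehat\vartheta_j-1\simeq Af_j\quad\text{for some }f_j\in\mathcal V. \tag{A.6}$$

*Step 3: GPML estimators.* We prove (A.6) for $j=\mathrm{ML}$. Put $u_i=e^{z_i}-1$. In terms of the shape $g$ and of $\vartheta=gX_{n-k,n}/\sigma$, the average log-likelihood is, up to an additive constant,
$$l(g,\vartheta)=\log(\vartheta/g)-(1+1/g)J(\vartheta),\qquad J(\vartheta)=\frac1k\sum_{i=1}^k\log(1+\vartheta u_i).$$
The $E_i$ are distributed as an ordered standard exponential sample. For $\vartheta$ in a compact subset of $(0,\infty)$, the summand and its $\vartheta$-derivatives are Lipschitz in $z_i\geqslant0$, and these derivatives are bounded. Rosenthal's inequality on a net of mesh $1/k$ therefore shows that $J,J',J''$ differ by $\prec k^{-1/2}$, uniformly on compact sets, from $J_0,J_0',J_0''$, where
$$J_0(\vartheta)=\mathbb E\log\big(1+\vartheta(e^{\gamma E}-1)\big).$$
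The limiting criterion is the expected log-likelihood of a correctly specified GP model. Its unique maximum is at $(\gamma,1)$, with value $-\log\gamma-1-\gamma$ and negative definite Hessian.

We next exclude the boundary. Maximizing over $g>0$ gives $l\leqslant\log(\vartheta/J(\vartheta))-1$. Since $J$ is concave and $J(0)=0$, it follows that $l\leqslant\log(\vartheta_0/J(\vartheta_0))-1$ for all $\vartheta\leqslant\vartheta_0$. As $\vartheta_0\downarrow0$, the population version of this bound tends to
$$-\log\gamma-1+\log(1-\gamma)<-\log\gamma-1-\gamma .$$
Small values of $\vartheta$ are thus excluded on an overwhelming event.

On another overwhelming event, three quarters of the $u_i$ exceed a constant $u_0>0$. For large $\vartheta$ we then have $J(\vartheta)\geqslant\frac34\log(\vartheta u_0)\geqslant1$. Hence $l$ increases in $g\in(0,1]$, and
$$l\leqslant\log\vartheta-2J(\vartheta)\leqslant C-\tfrac12\log\vartheta .$$
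This excludes large $\vartheta$. For $\vartheta$ in the remaining compact interval, the optimal shape $\min(J(\vartheta),1)$ is bounded away from zero.

By uniform convergence, the maximizer overwhelmingly exists and lies in a neighborhood of $(\gamma,1)$ on which $l$ is uniformly strongly concave. The gradient at $(\gamma,1)$ is $\prec k^{-1/2}$, and therefore so is $(\widehat\gamma-\gamma,\widehat\vartheta-1)$.

The likelihood equations are $\widehat\gamma=J(\widehat\vartheta)$ and $\widehat\gamma/(1+\widehat\gamma)=\widehat\vartheta J'(\widehat\vartheta)$. Since $J(1)=\overline z$ and $J'(1)=1-\overline{e^{-z}}$, expanding them gives
$$\widehat\gamma-\gamma\simeq\overline z-\gamma+\frac{\gamma(\widehat\vartheta-1)}{1+\gamma},\qquad
\frac{\widehat\gamma-\gamma}{(1+\gamma)^2}\simeq\frac1{1+\gamma}-\overline{e^{-z}}+\frac{\gamma(\widehat\vartheta-1)}{(1+\gamma)(1+2\gamma)}.$$
Solving this system and using (A.4) proves (A.6).

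*Step 4: extrapolation.* All three forecasts can be written as
$$m(\widehat\gamma_j)\,X_{n-k,n}\,\widehat\vartheta_j^{-1}d_k^{\widehat\gamma_j}\big\{1+(\widehat\vartheta_j-1)d_k^{-\widehat\gamma_j}\big\}.$$
Here $(\widehat\vartheta_j-1)d_k^{-\widehat\gamma_j}\simeq0$, because $d_k\geqslant n^a/C$. By (A.2), (A.5) and (A.6),
$$\log(1+\varepsilon_{j,t}(k))\simeq\big(\ell_k+m'(\gamma)/m(\gamma)\big)Ag_j+\gamma A1-Af_j .$$
The right-hand side is $\prec k^{-1/2}$, so exponentiating completes the proof. □

### A.2 Separating the forecasts from the outcomes

The same observations serve as outcomes and as inputs to later forecasts. The following coupling separates these roles.

Let $\nu=n\overline F(\xi)$, which is bounded by (A.2), and let $(R_i^*)$ be an independent copy of $(R_i)$. Define $\widetilde R_i=R_i^*$ if $\min(R_i,R_i^*)<\nu$, and $\widetilde R_i=R_i$ otherwise. Conditionally on any value of $\min(R_i,\nu)$, the variable $\widetilde R_i$ is uniform on $(0,n)$. So $(\widetilde R_i)$ is an i.i.d. uniform sequence independent of
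$$\mathcal G=\sigma\big(\min(R_i,\nu):i\geqslant1\big),$$
while every $(X_i-\xi)_+$ is $\mathcal G$-measurable.

Define $\widetilde A_{t,k}$ like $A_{t,k}$, using $\widetilde R_i$. The number of modified indices in a window is binomial with bounded mean. Moreover $\phi_k^f(R_i)\prec1$ and $\phi_k^f(\widetilde R_i)\prec1$. Hence $A_{t,k}f-\widetilde A_{t,k}f\prec1/k$, and Lemma 1 also holds with $\widetilde A_{t,k}$.

Put $y_t=Y_t/\xi-1$. By (A.2) and regular variation,
$$\mathbb E(y_t)_+\sim p,\qquad\mathbb E(y_t)_+^2\sim\frac{2\gamma p}{1-2\gamma},\qquad\mathbb E(y_t)_+^q=\mathrm O(p)\ \text{ for }1\leqslant q<1/\gamma. \tag{A.7}$$
Introduce the $\mathcal G$-measurable variables
$$\psi_t^\circ=(1-2p)\{(y_t)_+-\mathbb E(y_t)_+\},\qquad\Psi_i=\sum_{t\leqslant T:\,i\in W_t}\psi_t^\circ,$$
$$V_n^2=\frac1n\sum_i\Psi_i^2,\qquad\omega_n=V_n\sqrt{\frac{1-2\gamma}{2\gamma N}},\qquad\Lambda_n=1+\frac{\max_i\Psi_i^2}{V_n^2}.$$

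**Lemma 2.** *The sequences $\omega_n$, $1/\omega_n$ and $\Lambda_n$ are $\mathrm O_{\mathbb P}(1)$. If $\theta=\infty$, then $\omega_n\xrightarrow{\mathbb P}1$.*

*Proof.* Each $\Psi_i$ is a difference of two partial sums of $(\psi_t^\circ)$. Kolmogorov's inequality and (A.7) give $\max_i|\Psi_i|=\mathrm O_{\mathbb P}(\sqrt N)$. It remains to study $V_n$.

Suppose $\theta=\infty$. For $n\leqslant i\leqslant T$ we have $\mathbb E\Psi_i^2\sim2\gamma np/(1-2\gamma)$. By Rosenthal's inequality, $\mathbb E|\Psi_i|^q=\mathrm O(1)$ for some $q>2$. The averages of $\Psi_i^2$ over successive blocks of $n$ indices are therefore 1-dependent and uniformly integrable. The indices outside complete blocks of this range contribute $\mathrm O_{\mathbb P}(1)$ to $V_n^2$. The weak law of large numbers, applied to even and odd blocks separately, gives $V_n^2/N\to2\gamma/(1-2\gamma)$ in probability.

Suppose $\theta<\infty$. Then $N\to c\theta$, and the bound on $\max_i|\Psi_i|$ gives $V_n=\mathrm O_{\mathbb P}(1)$. Fix $0<\delta<\min(1,\theta)$. With probability at least $1-\delta\nu$, no $Y_t$ with $t\leqslant\delta n$ exceeds $\xi$. In that case $\Psi_i=-i(1-2p)\mathbb E(y_1)_+$ for $i\leqslant\delta n$, so $V_n^2\geqslant c^2\delta^3/4$ for large $n$. Letting $\delta\downarrow0$ proves $1/V_n=\mathrm O_{\mathbb P}(1)$. □

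For $f\in\mathcal V$, define
$$Z^f(k)=\frac{\sqrt k}{V_n}\sum_{t=1}^T\psi_t^\circ\,\widetilde A_{t,k}f=\frac1{V_n\sqrt k}\sum_i\Psi_i\big\{\phi_k^f(\widetilde R_i)-\mathbb E\phi_k^f(\widetilde R_i)\big\},$$
and write $Z_j=Z^{g_j}$.

**Lemma 3.** *Let $\kappa=\kappa_n\in K_n$ be nonrandom. The processes $v\mapsto\sqrt v\,Z_j(\lfloor\kappa/v\rfloor)$ converge jointly in distribution to $(\Gamma_j)_j$, uniformly on compact subsets of $(0,\infty)$. Moreover, for $f\in\mathcal V$,*
$$\max_{k\in K_n}|Z^f(k)|\min\Big(\frac k\kappa,\frac\kappa k\Big)^{1/4}=\mathrm O_{\mathbb P}(1),\qquad\max_{k\in K_n}|Z^f(k)|=\mathrm O_{\mathbb P}\big((\log n)^{1/4}\big). \tag{A.8}$$

*Proof.* Given $\mathcal G$, the variable $Z^f(k)$ is a sum of independent centered terms. By (A.3) and Rosenthal's inequality, $\mathbb E[Z^f(k)^4\mid\mathcal G]\leqslant C\Lambda_n$. Likewise, for integers $k<l\leqslant2k$,
$$\mathbb E\Big[\big(\sqrt l\,Z^f(l)-\sqrt k\,Z^f(k)\big)^4\,\Big|\,\mathcal G\Big]\leqslant C\{(l-k)^2+\Lambda_n(l-k)\}\leqslant C\Lambda_n(l-k)^2. \tag{A.9}$$
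The maximal inequality gives $\mathbb E[\max_{x\leqslant k\leqslant2x}Z^f(k)^4\mid\mathcal G]\leqslant C\Lambda_n$.

Sum this bound over the dyadic blocks $[2^i\kappa,2^{i+1}\kappa]$ that meet $K_n$. With weights $2^{-|i|}$ we obtain the first part of (A.8). Without weights we obtain the second, since there are $\mathrm O(\log n)$ blocks.

For the convergence, Lemma 2 allows us to work conditionally on $\mathcal G$ with $\Lambda_n$ bounded. Then (A.9) is Kolmogorov's tightness criterion for the linearly interpolated processes. Since $Pg_j=0$, for $k\geqslant l$ we have exactly
$$\operatorname{Cov}\Big(\sqrt{\kappa/k}\,Z_i(k),\sqrt{\kappa/l}\,Z_j(l)\,\Big|\,\mathcal G\Big)=\frac\kappa k\,c_{i,j}(\log(k/l)),$$
in agreement with (3.1). For $k\asymp\kappa$, the conditional fourth moments of the summands add up to $\mathrm O(\Lambda_n/\kappa)\to0$. Lyapunov's theorem identifies the finite-dimensional limits. □

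### A.3 Expansion of the realized loss

**Lemma 4.** *With $\mathrm o_{\mathbb P}(1)$ terms that are uniform in $k\in K_n$,*
$$G_j(k)=2\omega_n\sqrt{\lambda_n(k)}\,\{Z_j(k)+\mathrm o_{\mathbb P}(1)\}-\lambda_n(k)\{s_j^2+\mathrm o_{\mathbb P}(1)\}. \tag{A.10}$$

*Proof.* Drop $j$ and put
$$\psi_t=py_t+(1-2p)(y_t)_+=\psi_t^\circ+p(y_t-\mathbb Ey_t).$$
The second equality holds because $\mathbb E\psi_t=0$. Taylor's formula with integral remainder gives
$$\frac{2\gamma^2}{1-2\gamma}G(k)=2\sum_t\varepsilon_t(k)\psi_t-Q(k). \tag{A.11}$$
Fix $\delta\in(0,1)$. With probability tending to one, all $|\varepsilon_t(k)|$ are below $\delta$, and then
$$\sum_tw_t^-\varepsilon_t(k)^2\leqslant Q(k)\leqslant\sum_tw_t^+\varepsilon_t(k)^2,\qquad w_t^\pm=p+(1-2p)\mathbb 1\{y_t>\mp\delta\}. \tag{A.12}$$

*The linear term.* Let $\alpha_t(k)=\sqrt k\,\widetilde A_{t,k}(\ell_kg+h)$ and $r_t(k)=\sqrt k\,\varepsilon_t(k)-\alpha_t(k)$. Then
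$$\sqrt k\sum_t\varepsilon_t(k)\psi_t=V_n\{\ell_kZ^g(k)+Z^h(k)\}+\sum_t\big\{r_t(k)\psi_t+\alpha_t(k)\,p(y_t-\mathbb Ey_t)\big\}.$$
By Lemma 1, for a small $\eta\in(0,1/4)$ we may truncate $r_t(k)$ at $\pm n^{-\eta}$ and $\alpha_t(k)$ at $\pm n^{1/4}$. With probability tending to one this changes none of them.

These coefficients depend only on the pairs $(R_i,R_i^*)$ with $i<t+n$. After truncation, the last sum is therefore a martingale in $\mathbb R^{K_n}$. Its increments $\zeta_t$ satisfy
$$\mathbb E\|\zeta_t\|_\infty^2\leqslant C(n^{-2\eta}p+n^{1/2}p^2)\leqslant Cn^{-2\eta}p .$$
Take $q=\log n$, so that $\|\cdot\|_\infty\leqslant\|\cdot\|_q\leqslant e\|\cdot\|_\infty$ on $\mathbb R^{K_n}$. By the martingale inequality, the sum is $\mathrm O_{\mathbb P}(n^{-\eta}\sqrt{N\log n})$ uniformly in $k$.

Since $\ell_k\asymp\log n$, the bound (A.8) also gives $\max_k|Z^h(k)|/\ell_k=\mathrm o_{\mathbb P}(1)$. By Lemma 2,
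$$\sum_t\varepsilon_t(k)\psi_t=\frac{V_n\ell_k}{\sqrt k}\{Z^g(k)+\mathrm o_{\mathbb P}(1)\}.$$
This is the first term of (A.10).

*The quadratic term.* Let $e_t(k)=\min(k\varepsilon_t(k)^2/\ell_k^2,\ n^{a/8})$. With probability tending to one the truncation is inactive for all $t$ and $k$. Lemma 1, the moment bounds following (A.3) and the identity $k\,\mathbb E(A_{t,k}g)^2=s^2$ show that $\mathbb Ee_t(k)\to s^2$ uniformly in $k$. By passing to subsequences, it suffices to treat two cases.

If $N\leqslant n^{a/2}$, then (A.12) and $\sum_tw_t^+=\mathrm O_{\mathbb P}(N)$ give $Q(k)=\mathrm O_{\mathbb P}(n^{a/8}\lambda_n(k))$ uniformly. Here $n^{a/8}\sqrt{\lambda_n(k_-)}\to0$. Both $Q(k)$ and $\lambda_n(k)$ are therefore absorbed in the first error term of (A.10).

If $N>n^{a/2}$, split $\sum_tw_t^\pm e_t(k)$ into $\mathrm O(N)$ blocks of $n$ consecutive terms. The block sums are 1-dependent. Each is at most $n^{a/8}$ times a sum of $n$ variables $w_t^+$, and all moments of the latter sum are bounded. Also, $w_t^\pm$ is independent of $e_t(k)$. Rosenthal's inequality on even and odd blocks gives
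$$\sum_tw_t^\pm e_t(k)-T\,\mathbb Ew_1^\pm\,\mathbb Ee_1(k)\prec n^{a/8}\sqrt N\leqslant n^{-a/8}N .$$
Finally,
$$\mathbb Ew_1^\pm/p\to1+(\gamma^{-1}-1)(1\mp\delta)^{-1/\gamma},$$
and this limit tends to $1/\gamma$ as $\delta\downarrow0$. Hence $Q(k)=\{s^2+\mathrm o_{\mathbb P}(1)\}N\ell_k^2/(\gamma k)$ uniformly in $k$. This is the second term of (A.10). □

### A.4 Proofs of the main results

We first record two facts. For $k,\kappa\in K_n$,
$$\lambda_n(k)/\lambda_n(\kappa)=(\ell_k/\ell_\kappa)^2\,\kappa/k. \tag{A.13}$$
The factor $\ell_k/\ell_\kappa$ is bounded away from $0$ and $\infty$. It tends to one uniformly for $k/\kappa$ in compact subsets of $(0,\infty)$.

Next, by (3.2), the increment of $\Gamma_{\rm Mom}$ over $[v,w]$ has variance $(1+\gamma^2)(w-v)-2\gamma v\log(w/v)$. Therefore
$$(1-\gamma)^2(w-v)\leqslant\mathbb E\big(\Gamma_{\rm Mom}(w)-\Gamma_{\rm Mom}(v)\big)^2\leqslant(1+\gamma^2)(w-v). \tag{A.14}$$
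All three processes thus have continuous versions on $[0,\infty)$. Self-similarity and the Borel–Cantelli lemma give $\Gamma_j(v)=\mathrm o(v)$ almost surely as $v\to\infty$.

*Proof of Theorem 1.* By Lemma 4, the difference $G_{\rm H}(k_n)-G_j(k_n)$ has the sign of
$$Z_{\rm H}(k_n)-Z_j(k_n)+\mathrm o_{\mathbb P}(1)+\frac{\sqrt{\lambda_n(k_n)}}{2\omega_n}\{s_j^2-\gamma^2+\mathrm o_{\mathbb P}(1)\}.$$
By Lemma 3 and (3.2), $Z_{\rm H}(k_n)-Z_j(k_n)$ is asymptotically centered Gaussian with variance $s_j^2-\gamma^2$. If $\lambda=0$, the last term vanishes by Lemma 2. If $\lambda>0$, then $\theta=\infty$ and $\omega_n\to1$ in probability. The result follows in both cases. □

*Proof of Theorem 2.* Take $\kappa=k_-$. Lemmas 2 and 4 give, uniformly on $K_n$,
$$\frac{G_j(k)}{2\omega_n\sqrt{\lambda_n(\kappa)}}=\frac{\ell_k}{\ell_\kappa}\sqrt{\frac\kappa k}\,Z_j(k)+\mathrm o_{\mathbb P}(1).$$
Fix $x_0>1$. On $\kappa\leqslant k\leqslant x_0\kappa$, the right-hand side converges as a function of $v=\kappa/k$ to $\Gamma_j(v)$, jointly in $j$, by Lemma 3. On $k>x_0\kappa$ it is bounded in absolute value by $x_0^{-1/4}\mathrm O_{\mathbb P}(1)+\mathrm o_{\mathbb P}(1)$, by (A.8). Letting $x_0\to\infty$ proves the joint convergence to $(M_j)_j$.

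A Brownian motion on $[0,1]$ has a unique maximizer, which follows the arcsine law. The same uniform approximation therefore proves part 4.

The Gaussian sequence $2^{i/2}\Gamma_j(2^{-i})$, $i\geqslant0$, is stationary, and its correlations tend to zero by (3.2). It is thus ergodic and almost surely exceeds $1$ infinitely often. This proves part 1.

The two laws in part 2 follow from the reflection principle. By (A.14) and the Sudakov–Fernique inequality,
$$1-\gamma\leqslant\sqrt{\pi/2}\;\mathbb EM_{\rm Mom}\leqslant\sqrt{1+\gamma^2}.$$
Since $\gamma<1-\gamma$ and $\sqrt{1+\gamma^2}<1+\gamma$, the means are ordered as claimed.

For part 3, put $M=M_{\rm H}/\gamma$, $M'=M_{\rm ML}/(1+\gamma)$ and $\mu=\gamma/(1+\gamma)$. All cross-covariances of $\Gamma_{\rm H}$ and $\Gamma_{\rm ML}$ are nonnegative by (3.2). Slepian's comparison with two independent processes gives $\mathbb P(M\leqslant x,M'\leqslant y)\geqslant\mathbb P(M\leqslant x)\mathbb P(M'\leqslant y)$. Consequently
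$$\mathbb P(M>x,\ M'\leqslant y)\leqslant\mathbb P(M>x)\,\mathbb P(M'\leqslant y)\leqslant\mathbb P(|\mathcal N|>x)\sqrt{2/\pi}\;y .$$
Decomposing according to $i<M\leqslant i+1$ yields
$$\mathbb P(M'\leqslant\mu M)\leqslant\mu\sqrt{2/\pi}\sum_{i\geqslant0}(i+1)\,\mathbb P(|\mathcal N|>i).$$
The first four terms of the series are at most $1$, $0.635$, $0.137$ and $0.011$, and the rest add up to less than $0.001$. The bound is therefore below $3\mu/2$. The portmanteau theorem for closed sets completes the proof. □

*Proof of Theorem 3.* In all three parts $\theta=\infty$, so $\omega_n\to1$ in probability.

*Part 1.* Since $\lambda_n(k_-)/\lambda_n(k_+)\to\infty$, we have $\lambda_0<\lambda_1$. Choose $v_0\in(\lambda_0,\lambda_1)$ and $\kappa\in K_n$ with $\lambda_n(\kappa)\to v_0$. By Lemmas 3 and 4, (A.13) and self-similarity, $G_j(k)$ converges as a function of $v=v_0\kappa/k$ to $2\Gamma_j(v)-s_j^2v$. The convergence is joint in $j$ and uniform over the grid points in any compact subset of $(0,\infty)$. By (A.13), these grid points become dense in $(\lambda_0,\lambda_1)$, and the two extreme grid points tend to $\lambda_0$ and $\lambda_1$.

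The remaining values of $k$ are controlled by (A.8) and (A.10). For $k>x_0\kappa$ we have $|G_j(k)|\leqslant x_0^{-1/4}\mathrm O_{\mathbb P}(1)$. For $k<\kappa/x_0$, with probability tending to one,
$$G_j(k)\leqslant\mathrm O_{\mathbb P}(1)(\kappa/k)^{3/4}-C^{-1}\kappa/k .$$
The $\mathrm O_{\mathbb P}(1)$ terms do not depend on $k$ or $x_0$. Letting $x_0\to\infty$ proves the convergence of the maxima.

It remains to show that the GPML limit exceeds the Weissman limit with positive probability. Let $\Delta=\Gamma_{\rm ML}(v_0)-\Gamma_{\rm H}(v_0)$, which has variance $(1+2\gamma)v_0$. Gaussian regression and (3.2) give
$$\Gamma_{\rm H}(v)=\Delta\,\big(1-(v_0/v)^\gamma\big)_++\Gamma^\perp(v),$$
where $\Gamma^\perp$ is continuous, independent of $\Delta$, and $\mathrm o(v)$ at infinity. The GPML supremum is at least
$$2\Delta+2\Gamma^\perp(v_0)-(1+\gamma)^2v_0 .$$
The Weissman supremum is at most
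$$2\Delta+\sup_{v>0}\big\{2\Gamma^\perp(v)-\gamma^2v-2\Delta\min\big(1,(v_0/v)^\gamma\big)\big\}.$$
For a fixed path of $\Gamma^\perp$, the last supremum tends to $-\infty$ as $\Delta\to\infty$. The GPML limit is thus strictly larger with positive conditional probability. The portmanteau theorem for open sets gives the claim.

*Part 2.* For $j\in\{\mathrm H,\mathrm{ML}\}$, the substitution $x=s_j^2v$ turns the limit process into a copy of $2B(x)-x$. The supremum of $B(x)-x/2$ is standard exponential, so that of $2B(x)-x$ is $\chi_2^2$. The maximizer is unique and lies in $(0,\infty)$. The bounds from part 1 then also give the convergence of $s_j^2\lambda_n(\widehat k_j)$.

The process $\Gamma_{\rm Mom}$ has the variances of $s_{\rm Mom}B$ and covariances at least as large. Slepian's inequality gives the stochastic bound. Positivity follows from the ergodic argument in the proof of Theorem 2.

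*Part 3.* Take $\kappa=k_+$. By (A.8) and (A.13), $\max_k|Z_j(k)|/\sqrt{\lambda_n(k)}\to0$ in probability. So $G_j(k)=-\lambda_n(k)\{s_j^2+\mathrm o_{\mathbb P}(1)\}$ uniformly on $K_n$, and $\lambda_n$ is smallest at $k_+$. □

*Proof of Corollary 1.* The stated condition is equivalent to $\lambda_n(k_+)\to\infty$, and it is sufficient by part 3 of Theorem 3. If it fails, choose a subsequence along which $\lambda_n(k_+)\to\lambda_0<\infty$ and $\lambda_n(k_-)\to\lambda_1\in[0,\infty]$. Apply part 3 of Theorem 2 if $\lambda_1=0$, and part 1 of Theorem 3 otherwise. □

*Proof of Corollary 2.* Here $\lambda_n(k_-)\asymp\log^2n/k_-\to0$. Put $\delta_k=\sqrt{(\log n)/k}$. All bounds below are uniform in $t$ and $k$.

With probability tending to one, $\min_{i\leqslant T+n}R_i>1/\log n$ and
$$|D_t^1(x)|\leqslant C\big(\sqrt{x\log n}+\log n\big)\quad\text{for all }t\leqslant T,\ 0<x\leqslant n. \tag{A.15}$$
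The first statement uses $T=\mathrm O(n)$. The second follows from Bernstein's inequality at integer $x$, a union bound and monotonicity of the counting function. On this event $D_t^1(x)=-x$ for $x\leqslant1/\log n$. Integration by parts gives
$$kA_{t,k}f=f(0)D_t^1(k)+\int_0^kD_t^1(r)f'(\log(k/r))\frac{\mathrm dr}r=\mathrm O(k\delta_k).$$
By (A.5) and (A.6), for $k_-\leqslant k\leqslant k_+/\gamma$,
$$\widehat\gamma_j-\gamma=\mathrm O_{\mathbb P}(\delta_k),\qquad\frac{X_{n-k,n}}{C_0(n/k)^\gamma}=1+\mathrm O_{\mathbb P}(\delta_k),\qquad\frac{\widehat\sigma_j(k)}{\gamma C_0(n/k)^\gamma}=1+\mathrm O_{\mathbb P}(\delta_k). \tag{A.16}$$

Let $x_k=m(\gamma)C_0(n/k)^\gamma$ and $x\in[x_k/2,2x_k]$. Write $\sum_{i\in W_t}(X_i-x)_+$ as the integral over $z>x$ of the number of indices with $R_i<n\overline F(z)$. Use (A.15) for $z\leqslant U(n\log n)$, and note that no observation lies beyond that point. Since $\gamma<1/2$, we obtain
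$$\sum_{i\in W_t}(X_i-x)_+-n\mathbb E(X-x)_+=\mathrm O\big(x\sqrt{k\log n}+x(k\log n)^\gamma\log n\big)=\mathrm O(kx\delta_k).$$

Let $\overline X_t$ be the window mean, so that $\max_t|\overline X_t|=\mathrm O_{\mathbb P}(1)$. The sample expectile $\widetilde\xi_k$ is the zero of the decreasing function
$$x\mapsto\frac{1-2k/n}{k}\sum_{i\in W_t}(X_i-x)_++\overline X_t-x .$$
By (A.1), this function equals $x\{(x/x_k)^{-1/\gamma}-1+\mathrm O_{\mathbb P}(\delta_k)\}$ on $[x_k/2,2x_k]$. Hence $\widetilde\xi_k=x_k(1+\mathrm O_{\mathbb P}(\delta_k))$. Then (A.15) gives $k'=k(\gamma^{-1}-1)(1+\mathrm O_{\mathbb P}(\delta_k))$, so $k\leqslant k'\leqslant k/\gamma$ with probability tending to one.

By (A.16), each scale estimator in (3.3) equals $\gamma x_k(1+\mathrm O_{\mathbb P}(\delta_k))$. Every direct or quantile-based forecast with shape estimator $\widehat\gamma_j$ therefore equals
$$\xi\,d_k^{\widehat\gamma_j-\gamma}\big(1+\mathrm O_{\mathbb P}(\delta_k)\big).$$
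The relative errors of these forecasts are $\mathrm O_{\mathbb P}(\delta_k\log n)$, and any two of them differ by $\mathrm O_{\mathbb P}(\delta_k)$.

Finally, $\sum_t|\psi_t|$ and $\sum_tw_t^+$ are $\mathrm O_{\mathbb P}(1)$ because $N=\mathrm O(1)$. By (A.11) and (A.12), the gains of two such forecasters differ uniformly by
$$\mathrm O_{\mathbb P}\big(\delta_{k_-}+\delta_{k_-}^2\log^2n\big)=\mathrm o_{\mathbb P}\big(\sqrt{\lambda_n(k_-)}\big).$$
The proof of Theorem 2 therefore applies unchanged. □
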